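# Impatience in Place of a Prior: Fair and Efficient Repeated Decisions without Money

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by resource sharing inside organizations, we study a planner who takes $T$ decisions on behalf of strategic agents and cannot charge them. Each agent has fresh private values in every period, and their distribution is also his private information. Existing mechanisms approach efficiency when the planner knows the distributions, when the distributions coincide, or when she can audit the agents. We show that none of this is needed if agents discount the future. Regret is measured against a clairvoyant planner who sees all values and maximizes Nash welfare. For agents with discount factor $1-1/H$, we give a mechanism whose regret is $O(H\log T+T/\sqrt H)$ in every Bayes–Nash equilibrium. For smooth problems, a second mechanism has regret $O((H+T/H)\log T)$. Both bounds are optimal up to a factor $\log T$. The terms $T/\sqrt H$ and $T/H$ are unavoidable even with known distributions, so ignorance costs only an additive $\widetilde\Theta(H)$. If a few decisions can be concealed, the planner need not know $T$ or $H$ either.

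## 1. Introduction

Many institutions take similar decisions again and again for the same participants. A laboratory schedules an instrument, a food bank divides donations, and a committee chooses among proposals. The right decision depends on values that only the participants know, and payments are often ruled out. Repetition offers a substitute for money, since an agent who is favored today can be disfavored tomorrow. To set the terms of this exchange, however, the planner needs the distribution of each agent's values, and an agent gains by misrepresenting it. This raises the following question: can a planner with no money, no distributional information, and no means of verification take decisions that are asymptotically fair and efficient?

To our knowledge, this question has remained open for heterogeneous agents. Yin et al. (2022) require identical distributions. Dai et al. (2025) ask it for the sum of utilities, judge a positive answer unlikely without a further instrument, and introduce audits. Without such an instrument, the best guarantee we know for a single item is a constant fraction, $0.779$, of the efficient frontier (Csóka 2025).

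We answer the question for agents who discount the future. Our benchmark is the rule that maximizes Nash welfare. This rule is Pareto efficient, gives each of $N$ agents at least $1/N$ of what he would get as a dictator, and does not depend on the units in which values are measured. The last property is indispensable, because without money the units cannot be detected.

Our starting point is an idea from auctions. Golrezaei, Javanmard and Mirrokni (2020) learn reserve prices from strategic buyers by combining two devices. Rare offers at a random price make a lie costly at once, and an episodic structure postpones any benefit of the lie until the buyer has largely discounted it. Carrying this idea over meets two obstacles. First, there is no currency in which to quote a random price. Second, delay protects only information that stays useful. Today's values must determine today's decision, so they cannot be protected in this way.

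We therefore treat the two kinds of private information separately. An agent's distribution and discount factor persist. We elicit them by quoting a random price for a random *option*, with the price paid in probabilities of future decisions, and we delay the use of the answer. Current values are then handled by a ledger of promised utility, on which each agent can secure his share whatever the others do.

We propose three mechanisms. In this summary, all agents have discount factor $1-1/H$; the theorems allow different factors.

- **DEAL.** Delayed Elicitation And Ledger applies to any finite set of alternatives and to arbitrary distributions with means bounded away from zero. In every equilibrium, each agent falls short of his benchmark utility by $O(H\log T+T/\sqrt H)$.
- **DEAL-II.** When utility can be shifted between agents at second-order cost, a different ledger reduces the regret to $O((H+T/H)\log T)$, again in every equilibrium.
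- **E-DEAL.** This episodic version attains the same bounds with no knowledge of $T$ or $H$, provided that each agent's test can be hidden from the others. This is possible whenever private goods are being allocated.

We prove lower bounds of order $\min\{T,H+T/\sqrt H\}$ in general and $\min\{T,H+T/H\}$ for smooth problems. Hence the worst-case regret per period can vanish only if $1\ll H\ll T$, and up to a logarithm this condition suffices. Agents must be patient enough to care about promises, but not so patient that they will invest in a false identity.

Section 2 discusses related work and Section 3 gives the model. Section 4 presents DEAL, Section 5 presents DEAL-II and E-DEAL, and Section 6 concludes. Appendix A contains the lower bounds, and Appendices B–G contain the remaining proofs.

## 2. Related Work

*Mechanisms without Money, with Known Distributions:* Jackson and Sonnenschein (2007) obtain asymptotic efficiency in all equilibria by forcing reports to match the known distributions. Escobar and Toikka (2013) extend this approach to discounting and Markovian types. For a single item, Balseiro et al. (2019) and Blanchard and Jaillet (2024) determine the discounted welfare loss of the best truthful equilibrium. It is of order $1/\sqrt H$ in the worst case and $1/H$ for densities bounded above and below. We recover these per-period rates, the second up to a logarithm, without knowing the distributions, for general decisions, and in all equilibria. Unlike these two papers, we maximize long-run Nash welfare and do not claim that bids are truthful.

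*Mechanisms without Money, with Unknown Distributions:* Yin et al. (2022) compare agents with a common distribution against one another. Dai et al. (2025) audit the winner and assume that the agents know one another's distributions. Repeated implementation (Lee and Sabourian 2011) likewise exploits what agents know about each other. We use no such knowledge. Gorokh et al. (2021) and Csóka (2025) give constant-factor guarantees to agents who do not discount, and Cole et al. (2013) give each agent $1/e$ of his Nash utility in a one-shot problem. Theorem 4 shows that a constant loss against our benchmark is unavoidable once $H\ge T$.

*Learning from Impatient Agents:* Kalai and Ledyard (1998) observed that a patient planner can extract preferences that are fixed over time. Amin et al. (2013) initiated the regret analysis of pricing against a discounting buyer and proved an $\Omega(H)$ lower bound there. Golrezaei et al. (2020) treat several heterogeneous buyers without knowing their discount factor. Proposition B.1 adapts their comparison of an immediate loss with a delayed gain, and E-DEAL adapts their doubling episodes. Haghtalab et al. (2022) develop delay into a reduction for Stackelberg games. In the auction papers, payments make each period truthful once learning is set aside. No such stage mechanism is available to us.

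*Sources of Our Tools:* The random price is due to Becker et al. (1964). That the values of options reveal a distribution of future tastes is familiar from Dekel et al. (2001) and Chambers and Lambert (2021). Our credits are expected-externality payments (d'Aspremont and Gérard-Varet 1979) computed one agent at a time. We take this sequential form, and the idea of controlling all equilibria through individual guarantees, from Csóka et al. (2024). The first ledger is an approachability scheme (Blackwell 1956), and the second builds a self-generating set (Abreu et al. 1990).

## 3. Model

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For random vectors or their laws, $W(X,Y)$ is the minimum of $\mathbb E\|X-Y\|_\infty$ over couplings.

There are $N\ge2$ agents and $T\ge2$ periods. In period $t$, the planner selects an alternative $a_t\in\{0\}\cup[d]$. Agent $i$ privately observes a vector $v_{it}\in[0,1]^d$ and receives $v_{it}(a_t)$. Alternative $0$ is the *status quo*, with $v_{it}(0)=0$. This covers public decisions and allocations of several goods. In the *single-item problem*, $d=N$ and agent $i$ values only alternative $i$.

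Agent $i$ privately knows his type $\theta_i$, which specifies a distribution $D_i$ and a discount factor $\gamma_i\in[1/2,1)$. The profile $\theta$ is drawn once from an arbitrary finitely supported distribution, which we call the *environment*. The agents know the environment, but the planner does not even know its support. Given $\theta$, the vectors $v_{it}\sim D_i$ are independent across agents and periods.

Let $H_i=1/(1-\gamma_i)$, and let $2\le\underline H\le H_i\le H$ for all types in the environment. Let $\mu_i=\frac1d\sum_{a\in[d]}\mathbb E[v_{it}(a)\mid\theta_i]$ be agent $i$'s value for a *random alternative*, meaning one drawn uniformly from $[d]$. We call $\mu_i$ the mean of $D_i$.

**Assumption 1 (Nondegeneracy).** There is $\mu>0$ with $\mu_i\ge\mu$ for all types.

The letters $C$ and $C_0$ denote constants that depend only on $N,d,\mu$ and, under Assumption 2 below, on $\kappa$. The value of $C$ may change from line to line.

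### 3.1. Mechanisms without Money

The planner commits to a mechanism. In each period, the agents observe their values and simultaneously send messages. The planner then selects an alternative and makes announcements, as a randomized function of her history. She never observes a value. Messages, random draws and decisions are public, except in Section 5.2.

### 3.2. Benchmark and Planner's Regret

For $D=(D_1,\dots,D_N)$, let $\mathcal U(D)$ be the set of expected one-period utility vectors of randomized rules that see all values. This set is convex and compact. The benchmark $u^\star=u^\star(D)$ maximizes $\prod_i u_i$ over it, and is characterized by the first-order condition
$$\sum_i u_i/u_i^\star\le N\qquad\text{for all }u\in\mathcal U(D).\tag{1}$$
In particular, $u_i^\star\ge\mu_i/N$. Rescaling agent $i$'s values rescales $u_i^\star$ and changes nothing else.

Let $A_i=\mathbb E\sum_{t=1}^T v_{it}(a_t)/u_i^\star$, where $u^\star$ is the benchmark of the realized profile and the expectation includes $\theta$. A clairvoyant planner attains $A_i=T$ for every $i$. We define
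$$\mathsf{Reg}=T-\Big(\prod_iA_i\Big)^{1/N},\qquad \mathsf{Reg}^{\rm avg}=T-\frac1N\sum_iA_i,\qquad \mathsf{Reg}^{\max}=\max_i\,(T-A_i).$$
By (1) and the inequality of means, $0\le\mathsf{Reg}^{\rm avg}\le\mathsf{Reg}\le\mathsf{Reg}^{\max}$. Our lower bounds hold for the smallest of the three.

The sum of unnormalized utilities cannot serve as a benchmark. With one item, the constant value profiles $(1,3/4)$ and $(1/2,3/4)$ have the same equilibria in every mechanism, yet the sum is maximized by different winners.

### 3.3. Utility-maximizing Agents

Agent $i$ knows the mechanism and maximizes $\mathbb E[\sum_{t\le T}\gamma_i^t v_{it}(a_t)\mid\theta_i]$. As in the literature on pricing against strategic buyers, the agents discount while the planner weighs all periods equally. An *equilibrium* is any Bayes–Nash equilibrium, including those in which agents reward and punish one another.

**Lemma 1 (Existence).** A mechanism with finitely many possible messages and observations has an equilibrium in every environment.

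All our mechanisms are of this kind.

## 4. DEAL: Delayed Elicitation and a Ledger

DEAL tests each agent once, waits, and then runs a ledger. We describe the parts in turn and summarize them in Table 1.

**The test.** Fix an integer $m$ and the grid $\mathbb G=\{0,1/m,\dots,1\}$. A test of agent $i$ occupies three periods $t,t+1,t+2$. Whenever nothing else is specified, the status quo is selected.

An *option* is a vector $(\alpha,r)=(\alpha,r_0,\dots,r_d)\in[0,1]^{d+2}$. Its holder names some $a\in\{0\}\cup[d]$ in period $t+1$, after seeing his values. The planner selects $a$ in that period with probability $\alpha/(d+1)$. In period $t+2$, she selects a random alternative with probability $r_a/(d+1)$. If used optimally, the option is worth $\gamma_i^{t+1}\mu_i\Phi_{D_i,\gamma_i}(\alpha,r)$, where
$$\Phi_{D_i,\gamma_i}(\alpha,r)=\frac1{d+1}\,\mathbb E_{v\sim D_i}\max_{0\le a\le d}\Big\{\alpha\frac{v(a)}{\mu_i}+\gamma_ir_a\Big\}.\tag{2}$$
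Since $\mathbb E\max_av(a)\le d\mu_i$, this function takes values in $[0,1]$ and is $1$-Lipschitz in the sup norm.

In period $t$, the agent reports a table $R_i:\mathbb G^{d+2}\to\mathbb G$. The planner then draws an option and a price, $(\alpha,r,p)$, uniformly from $\mathbb G^{d+3}$. If $R_i(\alpha,r)\ge p$, the agent receives the option. Otherwise he is paid the price: a random alternative is selected in period $t+1$ with probability $p$.

**The estimates.** A *candidate* for $R_i$ is a pair $(D,\gamma)$ with $|\Phi_{D,\gamma}-R_i|\le2/m$ on the grid, where $D$ is a distribution on $[0,1]^d$ with positive mean and $\gamma\in[1/2,1)$. The report is *accurate* if the true pair is a candidate.

By a fixed rule, the planner picks a candidate whose mean is at least half the supremum of the candidates' means. If there is none, she picks the point mass at $(1,\dots,1)$ and $\gamma=1/2$. She rounds its values up to $\mathbb G$ and announces the result $(\widehat D_i,\widehat\gamma_i)$, whose mean we denote by $\widehat\mu_i$. She sets $\widehat u=u^\star(\widehat D)$ and lets $F_i$ be the law of $\widehat v_i/\widehat u_i$ for $\widehat v_i\sim\widehat D_i$. The benchmark of $F=(F_1,\dots,F_N)$ is thus $(1,\dots,1)$.

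**A ledger period.** Given weights $\lambda\in\mathbb R_+^N$, each agent submits a bid $b_i$ from the finite support of $F_i$. The planner selects an alternative $a$ attaining $w(b)=\max_{a}\sum_i\lambda_ib_i(a)$, with a fixed tie-breaking rule. For independent $\tilde b_j\sim F_j$, put
$$w_i=\mathbb E\,w(b_1,\dots,b_i,\tilde b_{i+1},\dots,\tilde b_N),\qquad 0\le i\le N.$$
She records for agent $i$ the *credit*
$$c_i=b_i(a)-\frac{w_i-w_{i-1}}{\lambda_i}.\tag{3}$$
If $\lambda_i=0$, then $w_i=w_{i-1}$ and the fraction is read as zero. The credit is the utility that the agent claims to have received, with the luck in his own bid removed.

**Table 1: The DEAL mechanism, with inputs $T$ and $H$.**

> *Initialization.* Set $m=T^{2d+4}$ and $L=\lceil(d+5)H\log(m+1)\rceil$.
>
> *Elicitation phase.* For $i=1,\dots,N$, test agent $i$ and then select the status quo for $L$ periods.
>
> *Estimation.* Compute $(F_i,\widehat\gamma_i)_{i\in[N]}$. Set $\delta=\max_i\sqrt{1-\widehat\gamma_i}$ and $q=0\in\mathbb R^N$.
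>
> *Ledger phase.* In each remaining period, use the weights $\lambda=q$, and then update $q_i\leftarrow(q_i+1-\delta-c_i)_+$ for all $i$.

Two features of the mechanism deserve comment.

- Each agent faces a single option, so his behavior in the test supplies almost no data. The random draw only makes every entry of his table payoff-relevant. The pause ensures that neither the planner nor another agent can react soon enough to outweigh this incentive.
- The number $q_i$ is the planner's debt to agent $i$. The weighted sum of the credits does not depend on the bids, so the debts stay bounded under arbitrary play.

### 4.1. Regret Bound of the DEAL Mechanism

**Theorem 1 (Regret Bound: Arbitrary Distributions).** Under Assumption 1, every equilibrium of DEAL satisfies
$$\mathsf{Reg}\le\mathsf{Reg}^{\max}\le C\Big(H\log T+\frac{T}{\sqrt{\underline H}}\Big).$$

The first term pays for learning the distributions and is governed by the most patient agent. The second pays for the lack of money and is governed by the least patient one. Appendix A shows that both terms are needed.

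The proof, in Appendix B, has three steps. We first show that all reports are accurate, since an error costs an inverse polynomial in $m$ and its benefit is discounted by $\gamma_i^L$. We then show that an accurate table determines the agent's distribution up to scale. Finally, we show that debts never exceed $C/\delta$. An agent who bids according to his values therefore secures a fraction $1-C\delta$ of his benchmark, starting from *any* period that is not close to the end. His equilibrium strategy does at least as well from every such period, and summing over starting periods removes the discounting.

## 5. Smoothness and Knowledge of Patience

We now improve the rate for smooth problems, and then dispense with the inputs $T$ and $H$.

### 5.1. Smooth Problems

For a profile $D$, let $h(\lambda)=\mathbb E\max_a\sum_i\lambda_iv_i(a)/u_i^\star$. The benchmark rule shows that $h(\lambda)\ge\sum_i\lambda_i$.

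**Assumption 2 (Smoothness).** There is $\kappa\in(0,1]$ such that, for every profile in the environment and every $\lambda\in[0,1]^N$,
$$h(\lambda)\ge\sum_i\lambda_i+\kappa\big(\max_i\lambda_i-\min_i\lambda_i\big)^2.$$

The assumption rules out a corner of the Pareto frontier at the benchmark. It covers the usual smooth case.

**Lemma 2 (Densities).** In the single-item problem, if all values have densities at least $f>0$ on $[0,1]$, then Assumption 2 holds with $\kappa=(f\mu/N)^N/2^{N+3}$.

DEAL holds back a fraction $\delta\approx1/\sqrt{\underline H}$ of each promise in order to contain the debts. DEAL-II instead pays interest on balances and keeps the weights nearly equal. An agent's weight falls sharply only when his balance approaches a floor. By Assumption 2, unequal weights create a surplus, and this surplus pays for containing the balances.

**Table 2: The DEAL-II mechanism, with inputs $T,H,\mu,\kappa$.**

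> *Elicitation and estimation.* Obtain $(F_i,\widehat\gamma_i)_{i\in[N]}$ as in DEAL.
>
> *Parameters.* Set $\widehat\gamma=\min_i\widehat\gamma_i$, $\widehat\Delta=\max_i\widehat\gamma_i-\widehat\gamma$, $K=2N/\mu$, $G=2(N+1+2K)$, and
> $$B=\big(1-\widehat\gamma+\widehat\Delta^{2/3}\big)^{-1/2},\qquad\eta=\frac{8NG^2}{\kappa},\qquad\delta=\frac{2(N^2/\kappa+\kappa\eta^2+N)}{B^2}.$$
> Let $\phi(y)=y-\eta\log y$. Start with balances $y_i=B$.
>
> *Ledger phase.* In each period, use the weights $\lambda_i=\phi'(y_i)=1-\eta/y_i$. Then set
> $$\tilde y_i=B+\frac{y_i-B+1-\delta-c_i}{\widehat\gamma},\qquad y_i\leftarrow\max\{\eta,\tilde y_i\}+\sigma,$$
> where $\sigma\ge0$ is chosen so that the new balances satisfy $\sum_i\phi(y_i)=N\phi(B)$.
>
> *Default.* If $B<2\eta$, or $\delta>1$, or no such $\sigma$ exists, select the status quo for the rest of the phase.

Let $\Delta$ be the largest value of $|\gamma_i-\gamma_j|$ within any profile of the environment.

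**Theorem 2 (Regret Bound: Smooth Problems).** Under Assumptions 1 and 2, every equilibrium of DEAL-II satisfies
$$\mathsf{Reg}\le C\Big(\Big(H+\frac T{\underline H}\Big)\log T+T\Delta^{2/3}\Big).$$

For equally patient agents, the last term vanishes and the bound matches Theorem 4 up to the logarithm. The proof is in Appendix C.

### 5.2. Unknown Horizon and Patience

The planner needs $H$ only to set the length of the pauses. She can do without pauses if tests are *concealed*, meaning that the other agents observe nothing about the messages, draws and decisions of a test. With private goods, she conceals a test by giving the tested agent his bundle in private and withholding the other bundles. The others then receive zero in those periods, which affects none of our arguments.

**Table 3: The E-DEAL mechanism.**

> Episode $k$ consists of the periods $\ell_k,\dots,2\ell_k-1$, where $\ell_k=2^{k-1}$. If $\ell_k\le6N$, select the status quo throughout. Otherwise proceed as follows.
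>
> *Elicitation phase.* Test the $N$ agents one after another, with concealed tests and $m=\ell_k^{2d+4}$.
>
> *Ledger phase.* Announce the estimates obtained from the reports of episode $k-1$, and run a fresh ledger with them until the episode ends. If there are no such reports, select the status quo.

**Theorem 3 (Regret Bound: Unknown Horizon and Patience).** Under Assumption 1, every equilibrium of E-DEAL with the ledger of DEAL satisfies the bound of Theorem 1. Under Assumptions 1 and 2, every equilibrium of E-DEAL with the ledger of DEAL-II satisfies the bound of Theorem 2.

The first version takes no input besides $N$ and $d$. The proof is in Appendix D.

## 6. Conclusion

A planner who outlasts her agents can learn their distributions without money, audits, or testimony from other agents. For equally patient agents, the optimal regret in terms of $T$ and $H$ is $\widetilde\Theta(\min\{T,H+T/\sqrt H\})$ in general and $\widetilde\Theta(\min\{T,H+T/H\})$ for smooth problems.

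These results concern what incentives permit, and we have not optimized communication or constants. The reported tables have size $T^{O(d^2)}$, and the analysis requires exact best responses from agents who know their own distributions. We leave open the logarithmic factors, the best dependence on $N$ and $d$, and whether the term $T\Delta^{2/3}$ is necessary.

## References

Abreu, D., D. Pearce, E. Stacchetti. 1990. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58.

Amin, K., A. Rostamizadeh, U. Syed. 2013. Learning prices for repeated auctions with strategic buyers. *NIPS*.

Balseiro, S., H. Gurkan, P. Sun. 2019. Multiagent mechanism design without money. *Operations Research* 67.

Becker, G., M. DeGroot, J. Marschak. 1964. Measuring utility by a single-response sequential method. *Behavioral Science* 9.

Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6.

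Blanchard, M., P. Jaillet. 2024. Near-optimal mechanisms for resource allocation without monetary transfers. arXiv:2408.10066.

Chambers, C., N. Lambert. 2021. Dynamic belief elicitation. *Econometrica* 89.

Cole, R., V. Gkatzelis, G. Goel. 2013. Mechanism design for fair division. *EC*.

Csóka, E. 2025. Prior-free collusion-proof dynamic mechanisms. arXiv:2511.15727.

Csóka, E., H. Liu, A. Rodivilov, A. Teytelboym. 2024. A collusion-proof efficient dynamic mechanism. Working paper. See also arXiv:2110.15219.

Dai, Y., M. Blanchard, P. Jaillet. 2025. Non-monetary mechanism design without priors: Achieving efficiency via adaptive costly audits. arXiv:2502.08412.

d'Aspremont, C., L.-A. Gérard-Varet. 1979. Incentives and incomplete information. *Journal of Public Economics* 11.

Dekel, E., B. Lipman, A. Rustichini. 2001. Representing preferences with a unique subjective state space. *Econometrica* 69.

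Escobar, J., J. Toikka. 2013. Efficiency in games with Markovian private information. *Econometrica* 81.

Golrezaei, N., A. Javanmard, V. Mirrokni. 2020. Dynamic incentive-aware learning: Robust pricing in contextual auctions. arXiv:2002.11137.

Gorokh, A., S. Banerjee, K. Iyer. 2021. The remarkable robustness of the repeated Fisher market. *EC*.

Haghtalab, N., T. Lykouris, S. Nietert, A. Wei. 2022. Learning in Stackelberg games with non-myopic agents. *EC*.

Jackson, M., H. Sonnenschein. 2007. Overcoming incentive constraints by linking decisions. *Econometrica* 75.

Kalai, E., J. Ledyard. 1998. Repeated implementation. *Journal of Economic Theory* 83.

Lee, J., H. Sabourian. 2011. Efficient repeated implementation. *Econometrica* 79.

Yin, S., S. Agrawal, A. Zeevi. 2022. Online allocation and learning in the presence of strategic agents. arXiv:2209.12112.

## Appendix A. Regret Lower Bounds

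**Theorem 4 (Lower Bounds).** There is an absolute constant $c>0$ with the following property. Consider the single-item problem with two agents and a common discount factor $\gamma=1-1/H$, where $H\ge2$. There are three environments, each satisfying Assumption 1 with $\mu=1/12$, in which every equilibrium of every mechanism satisfies, respectively,
$$\text{(a) }\mathsf{Reg}^{\rm avg}\ge c\min\{H,T\},\qquad\text{(b) }\mathsf{Reg}^{\rm avg}\ge cT/\sqrt H,\qquad\text{(c) }\mathsf{Reg}^{\rm avg}\ge cT/H.$$
The mechanism may depend on $T$, $H$ and the environment. Environments (a) and (c) satisfy Assumption 2 with $\kappa=1/72$. Environments (b) and (c) each consist of a single profile.

*Proof.* Write $v_i$ for agent $i$'s value for the item, $z_i=v_i/u_i^\star$, and $z_0=0$. Let $P_x$ be the distribution that equals $1$ with probability $1/9$ and $x$ otherwise. We use three profiles.

| Profile | $D_1$ | $D_2$ | Agent 1 wins iff | $u^\star$ |
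|---|---|---|---|---|
| I | $P_{1/13}$ | constant $1$ | $v_1=1$ | $(1/9,\ 8/9)$ |
| II | $P_{1/2}$ | uniform on $[0,1]$ | $v_1\ge v_2$ | $(1/3,\ 1/3)$ |
| III | $P_{1/13}$ | uniform on $[0,1]$ | $\frac{13}4v_1\ge v_2$ | $(5/39,\ 5/12)$ |

In each row, the stated rule yields the stated utilities and gives the item to a maximizer of $z_i$. Hence (1) holds, and the rule is the benchmark.

*Smoothness of II and III.* When $v_1<1$, agent 1 wins iff $v_2\le x$, where $x\in\{1/2,1/4\}$ and $z_1=x/u_2^\star$. Suppose $\lambda_1-\lambda_2=\psi>0$. The event $\{v_1<1,\ x<v_2\le x+\psi/8\}$ has probability $\psi/9$. On it agent 2 wins, although $\lambda_1z_1-\lambda_2z_2\ge\psi/8$. Thus $h(\lambda)\ge\lambda_1+\lambda_2+\psi^2/72$. If $\lambda_2-\lambda_1=\psi$, use the event $\{v_1<1,\ x-\psi/8\le v_2<x\}$ instead.

*The cost of mistakes.* A *mistake* occurs in period $t$ if the mechanism and the benchmark rule disagree on whether agent 1 gets the item. Let $p_t$ be its probability under a given profile. Period $t$ contributes $\frac12\mathbb E[\max_iz_i-z_{a_t}]$ to $\mathsf{Reg}^{\rm avg}$. The integrand is nonnegative, and on a mistake it is at least $|z_1-z_2|$.

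In I, $|z_1-z_2|\ge2/5$, so the contribution is at least $p_t/5$. In II and III, $\mathbb P(|z_1-z_2|\le r)\le2r$, so the contribution is at least $\frac12\int_0^\infty(p_t-2r)_+\,dr=p_t^2/8$.

*Part (a).* Let II and III be equally likely, and let agent 2 have a single type. In III, agent 1 can follow his strategy from II, treating the value $1/13$ as $1/2$. Play then has the same law as in II, so his expected utility in period $t$ is at least
$$\tfrac19+\tfrac89\cdot\tfrac1{13}\cdot\tfrac12-p_t^{\rm II}=\tfrac{17}{117}-p_t^{\rm II}.$$
His equilibrium utility in that period is at most $\frac{15}{117}+p_t^{\rm III}$. Therefore
$$\sum_t\gamma^{t-1}(p_t^{\rm II}+p_t^{\rm III})\ge\tfrac2{117}S,\qquad S=\sum_{t\le T}\gamma^{t-1}\ge(1-e^{-1})\min\{H,T\}.$$
By Jensen's inequality, $\mathsf{Reg}^{\rm avg}\ge\frac1{32}\sum_t\gamma^{t-1}(p_t^{\rm II}+p_t^{\rm III})^2\ge\frac1{32}(\frac2{117})^2S$.

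*Parts (b) and (c).* Take the profile I or II. Let $\xi_t=8$ if $v_{1t}=1$ and $\xi_t=-1$ otherwise, so that $\mathbb E\xi_t=0$ and $\mathbb E\xi_t^2=8$. Define
$$Z_1=0,\qquad I_t=\mathbb I(|Z_t|\le4\sqrt H),\qquad Z_{t+1}=\gamma(Z_t+I_t\xi_t).$$
Then $Z_s=\sum_{t<s}\gamma^{s-t}I_t\xi_t$ and $|Z_s|\le4\sqrt H+8$. The summands are martingale differences, so $\mathbb EZ_s=0$ and $\mathbb EZ_s^2\le8H$. Chebyshev's inequality gives $\mathbb P(I_t=1)\ge1/2$.

Fix $t$, and let agent 1 deviate as follows. If $I_t=1$, he follows his strategy from then on as though $v_{1t}$ had been $1$. The joint law of the pretended values and the play has density $1+I_t\xi_t$ with respect to the equilibrium law. Writing $X_s=v_{1s}\mathbb I(a_s=1)$, his expected utility in each period $s>t$ therefore changes by $\mathbb E[I_t\xi_tX_s]$.

On $\{I_t=1\}$, his true value in period $t$ is independent of the play. The benchmark gives him the item whenever $v_1=1$, so on this event he collects in period $t$
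$$9\,\mathbb E[v_1]\,\mathbb P(I_t=1,\ v_{1t}=1,\ a_t=1)\ge\mathbb E[v_1]\,\mathbb P(I_t=1)-9p_t.$$
In equilibrium he collects at most $u_1^\star\mathbb P(I_t=1)+p_t$ there. Both profiles have $\mathbb E[v_1]-u_1^\star\ge8/117\ge1/15$. Since the deviation is not profitable,
$$\tfrac1{30}-10p_t+\sum_{s>t}\gamma^{s-t}\,\mathbb E[I_t\xi_tX_s]\le0.$$
Summing over $t$ gives $T/30\le10\sum_tp_t-\sum_s\mathbb E[Z_sX_s]$.

Agent 1's utility under the benchmark rule in period $s$ is independent of $Z_s$. It differs from $X_s$ only on a mistake, and by at most $1$. Hence $|\mathbb E[Z_sX_s]|\le(4\sqrt H+8)p_s$, and
$$\sum_tp_t\ge\frac{T}{30(18+4\sqrt H)}.$$
For I, this proves (b). For II, part (c) follows from $\sum_tp_t^2\ge(\sum_tp_t)^2/T$. $\square$

## Appendix B. Proof of Theorem 1

We begin with two propositions, proved in Appendices E and F.

**Proposition B.1 (Reports Are Accurate).** Consider a test that is completed by period $T$. Suppose that either (a) the status quo is selected in the next $L$ periods, or (b) the test is concealed and the planner makes no use of it in those periods. If
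$$He^{-L/H}<\mu(m+1)^{-(d+4)},$$
then in every equilibrium the report is accurate with probability one.

Let $\omega_i=\mu_i\widehat u_i/\widehat\mu_i$. This is the estimated benchmark in agent $i$'s own units. Unlike $u_i^\star$, he can compute it from his type and the announcement.

**Proposition B.2 (Estimation Error).** Let $m=\ell^{2d+4}$ for a positive integer $\ell$, and suppose that all reports are accurate. Then each $F_i$ is supported in $[0,K]^d$, where $K=2N/\mu$, and
$$|\widehat\gamma_i-\gamma_i|\le\frac Cm,\qquad\Big|\frac1{\omega_i}-\frac1{u_i^\star}\Big|\le\frac C\ell,\qquad W\Big(\frac{v_i}{\omega_i},F_i\Big)\le\frac C\ell,\qquad W\Big(\frac{v_i}{u_i^\star},F_i\Big)\le\frac C\ell .$$

Call a ledger phase *good* if it uses reports that are accurate with probability one, with $m=\ell^{2d+4}$ and $\ell\ge C_0H$. Here $C_0$ is a sufficiently large constant. In a good phase,
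$$(1-\gamma_i)/2\le1-\widehat\gamma_i\le2(1-\gamma_i).\tag{4}$$

The next two lemmas apply to both ledgers and are proved in Appendix G. Write $\widehat h(\lambda)=w_0$.

**Lemma B.3 (Credits).** In a good phase, the following hold for all weights.

1. For all bids, $|c_i|\le2K$.
2. For all bids, $\sum_i\lambda_ic_i=\widehat h(\lambda)\ge\sum_i\lambda_i$.
3. If the other bids are fixed and $b_i\sim F_i$, then $\mathbb Ec_i=\mathbb Eb_i(a)$.

Define the normalized continuation utility
$$Y_{it}=(1-\gamma_i)\sum_{s=t}^T\gamma_i^{s-t}\,\frac{v_{is}(a_s)}{u_i^\star}\ge0.$$
Since $(1-\gamma_i)\sum_{t\le s}\gamma_i^{s-t}\le1$, we have
$$T-A_i\le\sum_{t=1}^T(1-\mathbb EY_{it}),\tag{5}$$
and each term on the right is at most $1$.

**Lemma B.4 (From Credits to Utility).** Let $t$ belong to a good phase whose last period is $t_1\le T$. Suppose that $g_{it}$ is known to agent $i$ at the start of period $t$, and that
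$$(1-\gamma_i)\sum_{s=t}^{t_1}\gamma_i^{s-t}c_{is}\ge g_{it}$$
for all subsequent bids of all agents. Then in equilibrium $\mathbb EY_{it}\ge\mathbb Eg_{it}-C/\ell$.

**Bounding the debts.** Consider a good phase of the DEAL ledger, and let $G_0=\sqrt N(1+2K)$. By Lemma B.3, one update $q\mapsto q'$ satisfies $\|q'\|_2\le\|q\|_2+G_0$ and
$$\|q'\|_2^2\le\|q\|_2^2+2\sum_iq_i(1-\delta-c_i)+G_0^2\le\|q\|_2^2-2\delta\|q\|_2+G_0^2.$$
The norm therefore cannot increase when it exceeds $G_0^2/(2\delta)$. For all bids, it stays below $Q=G_0^2/(2\delta)+G_0\le C/\delta$.

**Bounding the credits.** Let $q_{is}$ be the debt at the start of period $s$. The update gives $c_{is}\ge1-\delta-(q_{i,s+1}-q_{is})$. Summation by parts gives
$$\sum_{s=t}^{t_1}\gamma_i^{s-t}(q_{i,s+1}-q_{is})=-q_{it}+(1-\gamma_i)\sum_{s=t+1}^{t_1}\gamma_i^{s-t-1}q_{is}+\gamma_i^{t_1-t}q_{i,t_1+1}\le Q.$$
By (4), $1-\gamma_i\le2\delta^2$ and $\delta\le\sqrt{2/\underline H}$. Thus $(1-\gamma_i)Q\le C\delta$, and Lemma B.4 applies with $g_{it}=1-C\delta-\gamma_i^{t_1-t+1}$. For a good phase $\mathcal E$ of $n$ periods, we obtain
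$$\sum_{t\in\mathcal E}(1-\mathbb EY_{it})\le C\Big(H+\frac n\ell+\frac n{\sqrt{\underline H}}\Big).\tag{6}$$

**Combining the bounds.** Regret never exceeds $T$, so we may assume that $T\ge2C_0H\log T$. Then $T\ge C_0H$ and $T\ge1/\mu$, so $H<\mu(m+1)$. The choice of $L$ gives $e^{-L/H}\le(m+1)^{-(d+5)}$. By Proposition B.1(a), the ledger phase is good, with $\ell=T$. The elicitation phase has $N(L+3)\le CH\log T$ periods. The theorem now follows from (5) and (6). $\square$

## Appendix C. Proof of Theorem 2

Consider a good phase of the DEAL-II ledger, with $\ell\le T$. By (4) and Proposition B.2, for $C_0$ large,
$$B^2\le2H,\qquad1-\widehat\gamma\le B^{-2}\le\frac C{\underline H}+\Delta^{2/3},\qquad|\gamma_i-\widehat\gamma|\le\widehat\Delta+\frac Cm\le2B^{-3}.\tag{7}$$
If $B<2\eta$ or $\delta>1$ with positive probability, then (7) shows that $1/\underline H+\Delta^{2/3}$ exceeds a positive constant, and the theorem is trivial. We assume from now on that this does not happen.

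Proposition B.2 also gives $W(v_i/u_i^\star,F_i)\le B^{-2}$. By Assumption 2, for $\lambda\in[0,1]^N$,
$$\widehat h(\lambda)\ge\sum_i\lambda_i+\kappa\big(\max_i\lambda_i-\min_i\lambda_i\big)^2-N/B^2.\tag{8}$$

**The set of balances.** Let $\mathcal Y=\{y\in[\eta,\infty)^N:\sum_i\phi(y_i)=N\phi(B)\}$. The function $\phi$ is convex, is minimized at $\eta$, and increases without bound on $[\eta,\infty)$. Every $y\in\mathcal Y$ therefore has $\min_iy_i\le B\le\max_iy_i$. Moreover,
$$-N\eta\log B\le\sum_i(y_i-B)\le0.\tag{9}$$
The upper bound follows from convexity and $\phi'(B)>0$. The lower bound follows from $\sum_i(y_i-B)=\eta\sum_i\log(y_i/B)$ and $y_i\ge1$. In particular, $|y_i-B|\le NB$.

**The balances stay in $\mathcal Y$.** Fix $y\in\mathcal Y$ and arbitrary bids. Put $\tau=\eta/\min_iy_i$ and
$$\chi_i=\tilde y_i-y_i=\frac{(1-\widehat\gamma)(y_i-B)+1-\delta-c_i}{\widehat\gamma}.$$
Then $|\chi_i|\le G\le\eta/2$, so $\phi''\le4\tau^2/\eta$ between $y_i$ and $\tilde y_i$. Taylor's theorem and the choice of $\eta$ give
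$$\sum_i\phi(\tilde y_i)-\sum_i\phi(y_i)\le\sum_i\lambda_i\chi_i+\frac{\kappa\tau^2}4.\tag{10}$$
By Lemma B.3,
$$\widehat\gamma\sum_i\lambda_i\chi_i=(1-\widehat\gamma)\sum_i\lambda_i(y_i-B)-\delta\sum_i\lambda_i-\Big(\widehat h(\lambda)-\sum_i\lambda_i\Big).$$
We bound the three terms in turn.

- By (9), $\sum_i\lambda_i(y_i-B)=\sum_i(y_i-B)-N\eta+B\sum_i\eta/y_i\le NB\tau$. The first term is thus at most $N\tau/B\le\kappa\tau^2/4+N^2/(\kappa B^2)$.
- Since $\max_i\lambda_i\ge1-\eta/B\ge1/2$, we have $\delta\sum_i\lambda_i\ge\delta/2$.
- We have $\max_i\lambda_i-\min_i\lambda_i\ge\tau-\eta/B\ge0$ and $(\tau-\eta/B)^2\ge\tau^2/2-\eta^2/B^2$. By (8), $\widehat h(\lambda)-\sum_i\lambda_i\ge\kappa\tau^2/2-(\kappa\eta^2+N)/B^2$.

By the choice of $\delta$, these bounds add up to $\widehat\gamma\sum_i\lambda_i\chi_i\le-\kappa\tau^2/4$. Since $\widehat\gamma\le1$, the right side of (10) is at most zero. Replacing $\tilde y_i$ by $\max\{\eta,\tilde y_i\}$ does not increase $\phi$. Hence the required $\sigma\ge0$ exists, and the new balances lie in $\mathcal Y$.

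**Bounding the credits.** Let $y_{is}$ be the balance at the start of period $s$. The new balance is at least $\tilde y_i$, so by (7),
$$c_{is}\ge1-\delta+(y_{is}-B)-\widehat\gamma(y_{i,s+1}-B)\ge1-\frac C{B^2}+(y_{is}-B)-\gamma_i(y_{i,s+1}-B).$$
Multiply by $(1-\gamma_i)\gamma_i^{s-t}$ and sum over $s$ from $t$ to $t_1$. The balance terms telescope to
$$(1-\gamma_i)(y_{it}-B)-(1-\gamma_i)\gamma_i^{t_1-t+1}(y_{i,t_1+1}-B).$$
Using (7) and $|y_i-B|\le NB$ again, Lemma B.4 applies with
$$g_{it}=1-\frac C{B^2}-C\gamma_i^{t_1-t+1}+(1-\widehat\gamma)(y_{it}-B).$$

For each $i$, the last term is at least $-\sqrt{1-\widehat\gamma}\ge-\sqrt{2/\underline H}$. Also $B^{-2}\le C/\sqrt{\underline H}$, because $\Delta\le1/\underline H$. Thus (6) holds for this ledger as well.

On average over $i$, the last term is much smaller in size. By (9) and $B\le T$, its average is at least $-C\log T/\underline H$. Hence, for a good phase $\mathcal E$ of $n$ periods,
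$$\frac1N\sum_i\sum_{t\in\mathcal E}(1-\mathbb EY_{it})\le C\Big(H+\frac n\ell+\frac{n\log T}{\underline H}+n\Delta^{2/3}\Big).\tag{11}$$

**Combining the bounds.** As in Appendix B, we may assume that $T\ge2C_0H\log T$, so that the ledger phase is good. By (5) and (11), $\mathsf{Reg}^{\rm avg}$ obeys the bound of Theorem 2. By (5) and (6),
$$\rho:=\frac{\mathsf{Reg}^{\max}}T\le C\Big(\frac{H\log T}T+\frac1{\sqrt{\underline H}}\Big).$$
If $\rho>1/2$, one of these two terms exceeds a positive constant, and the theorem is trivial. Otherwise, let $x_i=A_i/T-1$. Since $x_i\ge-\rho$ and $\sum_ix_i\le0$, we have $|x_i|\le N\rho$. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$\mathsf{Reg}\le-\frac TN\sum_i\log(1+x_i)\le\mathsf{Reg}^{\rm avg}+TN^2\rho^2\le\mathsf{Reg}^{\rm avg}+C\Big(H\log T+\frac T{\underline H}\Big).\qquad\square$$

## Appendix D. Proof of Theorem 3

Consider an episode $k$ that starts by period $T$ and has $\ell_{k-1}\ge2C_0H\log T$. For $C_0$ large, $\ell_{k-1}>6N$, so episode $k-1$ contains tests. They are concealed, and each is left unused for at least $L=\ell_{k-1}-3N\ge\ell_{k-1}/2$ periods. Since $H\le T$ and $m\le T^{2d+4}$,
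$$He^{-L/H}\le T^{1-C_0}<\mu(m+1)^{-(d+4)}$$
for $C_0$ large. By Proposition B.1(b), the ledger phase of episode $k$ is good, with $\ell=\ell_{k-1}$ and length $n\le2\ell$.

There are at most $\log_2T+1$ episodes. The tests and the episodes that fail the condition above contain at most $CH\log T$ periods in total. Summing (6) over the good phases and applying (5) proves the first claim. For the second claim, we also sum (11), and then repeat the last step of Appendix C. $\square$

## Appendix E. Proof of Proposition B.1

Let the test of agent $i$ start in period $t$, and write $\Phi=\Phi_{D_i,\gamma_i}$. Condition on his information in period $t$ and on his report $R$. His expected utility from the three periods is at most
$$\gamma_i^{t+1}\mu_i\;\mathbb E_{(\alpha,r,p)}\big[\Phi(\alpha,r)\,\mathbb I(R(\alpha,r)\ge p)+p\,\mathbb I(R(\alpha,r)<p)\big].$$
*Honest play* consists of reporting $\lfloor m\Phi\rfloor/m$ and using the option optimally. It obtains $\max\{\Phi,p\}$ inside the expectation for every draw.

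Suppose that $R$ is inaccurate at some option. If $R>\Phi+2/m$ there, consider the price $p=R$. If $R<\Phi-2/m$, consider $p=R+1/m$. In both cases $p\in\mathbb G$, and this draw yields at least $1/m$ less than $\max\{\Phi,p\}$. The draw has probability $(m+1)^{-(d+3)}$. Honest play therefore gains at least $\gamma_i^{t+1}\mu(m+1)^{-(d+4)}$ during the test.

Now let the agent play honestly whenever his strategy calls for an inaccurate report. In case (a), this does not change his utility in the next $L$ periods.

In case (b), he privately simulates the test that he would have had. He uses the original report, his actual values, and independent copies of the planner's draws. He then follows his strategy as if the simulated test had taken place. During the next $L$ periods, neither the planner nor any other agent acts on the real test. The joint law of his values and the decisions in those periods is therefore unchanged.

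After these $L$ periods, his utility is nonnegative however he plays, so he loses at most $\gamma_i^{t+L+3}H_i\le\gamma_i^{t+1}He^{-L/H}$. This is strictly less than the gain. The deviation would thus be profitable if inaccurate reports had positive probability. $\square$

## Appendix F. Proof of Proposition B.2

**The discount factor.** Fix an agent and drop his index. Let $(D',\widehat\gamma)$ be the chosen candidate before rounding. The true pair $(D,\gamma)$ is also a candidate, so the mean of $D'$ is at least half the true mean. Let $\zeta$ and $\zeta'$ be draws from $D$ and $D'$, each divided by its mean. By Assumption 1, both lie in $[0,K_0]^d$, where $K_0=2/\mu$.

The functions $\Phi_{D,\gamma}$ and $\Phi_{D',\widehat\gamma}$ differ by at most $4/m$ on the grid. By the Lipschitz property, they differ by at most $5/m$ everywhere. Taking $\alpha=0$ and $r=(1,\dots,1)$ gives $|\gamma-\widehat\gamma|\le4(d+1)/m$. Consequently,
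$$\|\Phi_{D,\gamma}-\Phi_{D',\gamma}\|_\infty\le9/m.$$

**The distribution.** For $x\in\mathbb R^d$, let $J(x)=\mathbb E\big(\max_{a\in[d]}(\zeta(a)-x_a)\big)_+$, and define $J'$ from $\zeta'$ in the same way. Put $\Lambda=K_0+2$. Given $x\in[-\Lambda,\Lambda]^d$, set $x_0=0$ and consider the option
$$\alpha=\frac\gamma{2\Lambda},\qquad r_a=\frac{1-x_a/\Lambda}2.$$
By (2), $(d+1)\Phi_{D,\gamma}(\alpha,r)=\gamma/2+\alpha J(x)$, and likewise for $D'$. Since $\alpha\ge1/(4\Lambda)$, we get $|J-J'|\le C/m$ on $[-\Lambda,\Lambda]^d$.

Let $\varepsilon=\ell^{-2}$, so that $m=\varepsilon^{-(d+2)}$. Let $U$ be uniform on $[0,1]$ and independent of everything else. The identity $y_+-(y-\varepsilon)_+=\int_0^\varepsilon\mathbb I(y>u)\,du$ gives
$$\frac{J(x)-J(x+\varepsilon\mathbf 1)}\varepsilon=1-\mathbb P(\zeta-\varepsilon U\mathbf 1\le x).$$
The joint distribution functions of $\zeta-\varepsilon U\mathbf 1$ and $\zeta'-\varepsilon U\mathbf 1$ thus differ by at most $C/(m\varepsilon)$ on $[-2,K_0+1]^d$.

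Both vectors lie in $[-1,K_0]^d$. Cover this set by at most $C\varepsilon^{-d}$ disjoint half-open cubes of side $\varepsilon$ with corners in $[-2,K_0+1]^d$. By inclusion–exclusion, the two probabilities of each cube differ by at most $C/(m\varepsilon)$. The vectors can therefore be coupled to lie in the same cube except with probability $C/(m\varepsilon^{d+1})=C\varepsilon$. It follows that $W(\zeta,\zeta')\le C\varepsilon$.

Rounding raises each value, and the mean, by at most $1/m$. Restoring the index, we conclude that
$$\widehat\mu_i\ge\mu/2,\qquad W(v_i/\mu_i,\ \widehat v_i/\widehat\mu_i)\le C\varepsilon.\tag{12}$$
Since $\widehat u_i\ge\widehat\mu_i/N$, every bid lies in $[0,K]^d$.

**The benchmark.** The benchmarks of the two normalized profiles in (12) are $\beta_i=u_i^\star/\mu_i$ and $\widehat\beta_i=\widehat u_i/\widehat\mu_i$. These numbers lie in $[1/N,d]$.

Given values from one profile, draw values from the other through the couplings in (12), independently across agents, and apply the other profile's benchmark rule. This shows that each benchmark is within $C\varepsilon$ of a feasible vector of the other profile. By (1), the ratios $\rho_i=\beta_i/\widehat\beta_i$ satisfy $\sum_i\rho_i\le N+C\varepsilon$ and $\sum_i1/\rho_i\le N+C\varepsilon$. Adding the two inequalities gives
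$$\sum_i\frac{(\rho_i-1)^2}{\rho_i}\le C\varepsilon.$$
As $\rho_i\le Nd$, we obtain $|\rho_i-1|\le C/\ell$.

Now $\rho_i=u_i^\star/\omega_i$ and $u_i^\star\ge\mu/N$, so $|1/\omega_i-1/u_i^\star|\le C/\ell$. Dividing both vectors in (12) by $\widehat\beta_i$ gives $W(v_i/\omega_i,F_i)\le C/\ell$. The last claim follows from these two bounds by the triangle inequality. $\square$

## Appendix G. Proof of Technical Lemmas

### G.1. Proof of Lemma 1

Treat each type of each agent as a player. A *record* $\sigma$ of length $t$ lists his observations and messages up to his message in period $t$. There are finitely many records. A strategy defines functions $\nu_\sigma(v_{i1},\dots,v_{it})\in[0,1]$, each equal to the product of the probabilities of his own messages in $\sigma$.

These families are characterized by nonnegativity and by linear equations: summing over the last message returns the function of the preceding record, and $\nu_\emptyset=1$. They form a convex, weak\*-compact subset of a finite product of $L^\infty$ spaces. The finitely many numbers $\mathbb E[\nu_\sigma]$ and $\mathbb E[v_{it}(a)\nu_\sigma]$ therefore range over a convex compact set.

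Given $\theta$, values are independent across agents, and the mechanism sees only messages. Every expected utility is hence a function of these numbers that is affine in each player's own vector. Kakutani's theorem yields an equilibrium. $\square$

### G.2. Proof of Lemma 2

Let $z_i$ be agent $i$'s value for the item divided by $u_i^\star$. Its density on $[0,1]$ is at least $f'=f\mu/N$. By (1), the benchmark gives the item to a maximizer of $z_i$.

Let $i$ and $j$ have the largest and the smallest weight, with $\psi=\lambda_i-\lambda_j>0$. Consider the event that $z_j\in[1/2,1]$, that $z_j-\psi/4\le z_i<z_j$, and that all other normalized values are below $1/2$. Its probability is at least $(f'/2)^{N-1}f'\psi/4$. On this event the benchmark selects $j$, although $\lambda_iz_i-\lambda_jz_j\ge\psi/4$. Selecting $i$ there raises the weighted utility above $\sum_k\lambda_k$ by at least $(f')^N\psi^2/2^{N+3}$. $\square$

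### G.3. Proof of Lemma B.3

Changing $b_i$ changes $w$ by at most $\lambda_iK$. Thus $|w_i-w_{i-1}|\le\lambda_iK$, which proves the first claim.

Next, $\sum_i\lambda_ic_i=w(b)-(w_N-w_0)=w_0$. Since $(1,\dots,1)\in\mathcal U(F)$, we have $w_0\ge\sum_i\lambda_i$. This proves the second claim.

Finally, $w_i$ depends only on $b_1,\dots,b_i$, and its average over $b_i\sim F_i$ is $w_{i-1}$. This proves the third claim. $\square$

### G.4. Proof of Lemma B.4

Agent $i$ knows $D_i$, $\omega_i$ and $F_i$, so he can fix an optimal coupling of $v_i/\omega_i$ with $F_i$. Let him deviate in periods $t,\dots,t_1$ by drawing each bid from this coupling, conditionally on his current values.

Condition on the history before a period $s$ and on the other bids in that period. The pair $(v_{is}/\omega_i,b_{is})$ still has the law of the coupling. By Proposition B.2 and Lemma B.3,
$$\mathbb E\,\frac{v_{is}(a_s)}{\omega_i}\ge\mathbb E\,b_{is}(a_s)-\frac C\ell=\mathbb E\,c_{is}-\frac C\ell.$$
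His utility after $t_1$ is nonnegative. Given his information $\mathcal I$ at the start of period $t$, the deviation therefore achieves
$$\mathbb E\Big[(1-\gamma_i)\sum_{s=t}^T\gamma_i^{s-t}\,\frac{v_{is}(a_s)}{\omega_i}\ \Big|\ \mathcal I\Big]\ge g_{it}-\frac C\ell.$$

The quantities $\gamma_i$, $\omega_i$ and $g_{it}$ are determined by $\mathcal I$. The same inequality must then hold almost surely under his equilibrium strategy, for otherwise he would gain by deviating on the event where it fails. By Proposition B.2, replacing $\omega_i$ by $u_i^\star$ changes the integrand by at most $C/\ell$. Taking expectations completes the proof. $\square$
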